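\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Lip}{Lip}

\title{Geometry of Equivariant Autoencoders:\\ One ReLU Network for All Irreducible Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equivariant linear maps of rank at most $r$ form a variety with many irreducible components, and an equivariant linear autoencoder of width $r$ reaches at most one of them. We ask how wide the bottleneck of a single equivariant ReLU autoencoder must be for its function space to contain all components. We determine this width exactly for finite abelian groups and $p$-groups acting on sufficiently many channels. For cyclic shifts of order $N$ and even $r$, it is $(1+\Omega(N))r$, where $\Omega(N)\le\log_2N$ counts prime factors, whereas a linear network needs $(\lfloor N/2\rfloor+1)r$. For groups of prime order, we characterize which components any given bottleneck covers. One spare neuron gains nothing over a linear network, while two remove every obstruction except those of Borsuk--Ulam type. In particular, the circulant matrices of prime size $p$ and rank at most $r$ need exactly $r+2$ latent neurons when $2\le r\le p-2$. Finally, the more than $7\cdot10^{13}$ components that Kohn, Sattelberger, and Shahverdi found for MNIST need exactly $323$ latent neurons, against $784$ for a linear network.
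\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

To design an equivariant autoencoder, one has to decide how the group acts on the latent space. The symmetry of the learning task does not prescribe this action, and a poor choice limits the functions that can be learned.

Kohn, Sattelberger, and Shahverdi \cite{KSS} made this precise for linear networks. For a cyclic permutation group $G$, they studied the variety $\cE^G_r$ of real equivariant $n\times n$ matrices of rank at most $r$. Its irreducible components correspond to the possible actions on the latent space, so a network of width $r$ is committed to one component before training starts. For horizontal shifts of MNIST images and $r=99$, they count $72{,}425{,}986{,}088{,}826$ components and ask which one to choose.

The present article investigates whether a nonlinearity can spare us this choice. We consider autoencoders
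\begin{equation}\label{eq:auto}
\RR^n\xrightarrow{\ f_1\ }W\xrightarrow{\ f_2\ }\RR^n,
\end{equation}
where $W$ is a fixed representation of $G$ and $f_1,f_2$ are equivariant ReLU networks. Our question is: \emph{How large must $W$ be so that one such architecture computes every matrix in $\cE^G_r$?} We call the least possible $\dim W$ the \emph{covering width} $c_r$, and write $c_r^{\rm lin}$ for its analogue with linear $f_1,f_2$. All target functions are linear, so one might expect the two numbers to agree. In general, they are far apart.

\bigskip
\noindent{\bf Main results.}
We sort the irreducible real representations of $G$ into classes of Galois conjugates. Let $G$ be abelian or a $p$-group, with at least $r$ free orbits on the input coordinates. We prove in Theorem~\ref{thm:width} that
\[
c_r=\sum_\kappa e_\kappa\lfloor r/e_\kappa\rfloor .
\]
Here, $\kappa$ runs over the classes on which $G$ acts through a group of prime-power order, the trivial class included, and $e_\kappa$ is the dimension of the members of $\kappa$. For a cyclic group, the covering width therefore grows at most logarithmically with $|G|$, while $c^{\rm lin}_r$ grows linearly if $r\ge2$. The optimal encoders are explicit. The lower bound holds for all continuous equivariant encoders and decoders, even if they only approximate the target uniformly.

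For fewer channels, the answer depends on finer topology. We show that for an abelian group, two spare neurons suffice to exchange arbitrarily many latent frequencies within a Galois class (Theorem~\ref{thm:two}). For groups of prime order, one spare neuron never allows an exchange, and we obtain a complete description of the components covered by any given $W$ (Theorem~\ref{thm:prime}). From these results, we deduce the exact covering width for a single cycle of prime length, for every abelian $p$-group with at least three orbits, and for the MNIST example of \cite{KSS}. We also show that the savings have a cost in conditioning.

\bigskip
\noindent{\bf Related work.}
\^Ong and B\"okman \cite{OB} found a similar multitude of components for equivariant self-attention. They build covering models by group averaging, at a cost of a factor $|G|$ in the number of heads, and ask for minimal ones in that setting. We borrow the word ``covering'' from them. Gibson, Tubbenhauer, and Williamson \cite{GTW} determined when a nonzero piecewise linear equivariant map exists between two irreducible representations. Lin et al.\ \cite{Lin} use general position to give sufficient multiplicities for an encoder to be \emph{isovariant}, i.e., to preserve stabilizers.

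Our dimension obstruction is Wasserman's isovariant Borsuk--Ulam argument \cite{Was}. Nagasaki \cite{Nag} proved a converse for abelian $p$-groups and certain cyclic groups by means of power maps, which we use too. Isovariant maps need not be injective, and so they need not have decoders. Theorem~\ref{thm:prime} measures the difference exactly for prime order.

The topological tools of Section~\ref{sec:spare} are classical. De Rham \cite{dR} showed that piecewise linearly equivalent representations are isomorphic, and our rigidity statement rests on the related rigidity of lens spaces under $h$-cobordism \cite{AB}. Our exchange result uses the codimension-two embedding theorem of Cappell and Shaneson \cite{CS76}. They announced applications to group actions in \cite{CS73}, and we regard the case of free actions on both spheres as theirs. We combine their theorem with a cusp singularity, which allows the spare neurons to be invariant. We are not aware of earlier work on the covering width.

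\bigskip
\noindent{\bf Notation.}
Throughout, $G$ is a finite group that permutes the coordinates of $\RR^n$. Representations are real, finite-dimensional, and orthogonal. We write $V^H$ for the vectors fixed by a subgroup $H$. A summand $\RR^k$ of a latent space carries the trivial action. For a homomorphism $\chi\colon G\to\CC^\times$, called a character, $\CC_\chi$ is the real plane $\CC$ on which $g$ acts as multiplication by $\chi(g)$. We abbreviate ``piecewise linear'' by PL. A map is \emph{conical} if it is continuous and linear on each cone of a finite complete polyhedral fan.

\bigskip
\noindent{\bf Outline.}
Section~\ref{sec:prelim} turns our question into an embedding problem and derives lower bounds. Section~\ref{sec:many} treats many channels, and Section~\ref{sec:spare} few channels. In Section~\ref{sec:design}, we discuss MNIST and conditioning. Section~\ref{sec:outlook} lists what remains open.

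\section{Warm-up and preliminaries}\label{sec:prelim}

\subsection{Warm-up examples}

\begin{example}[Shifts of seven pixels]\label{ex:seven}
Let a $7$-cycle act on $\RR^7\cong\RR\oplus\CC_\chi\oplus\CC_{\chi^2}\oplus\CC_{\chi^3}$. The variety $\cE^G_2$ has one component for each of the four summands. A linear autoencoder that covers them all has no bottleneck, since $c_2^{\rm lin}=7$. Now consider
\[
\CC_{\chi^j}\longrightarrow\CC_\chi\oplus\RR^2,\qquad z\mapsto(z^a,z^7),
\]
with $a=1,4,5$ for $j=1,2,3$. This map is equivariant because $aj\equiv1\pmod7$, and it is injective because $\gcd(a,7)=1$. The same four latent neurons can thus store any of the three frequencies. Four neurons also suffice if $7$ is replaced by any larger prime.
\end{example}

\begin{example}[Splitting a frequency]\label{ex:six}
If $\chi$ has order $6$, the cusp $z\mapsto(z^2,z^3)$ embeds $\CC_\chi$ into a sum of two planes whose characters have orders $3$ and $2$. Frequencies of order $6$ hence need no latent neurons of their own.
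\end{example}

\subsection{Autoencoders \& equivariant embeddings}

For a subrepresentation $V\subset\RR^n$, let $\cE^V$ be the set of products $AB$ of equivariant linear maps $B\colon\RR^n\to V$ and $A\colon V\to\RR^n$. It depends only on the isomorphism class of $V$. Every equivariant matrix factors through its image, so $\cE^G_r$ is the finite union of the $\cE^V$ with $\dim V\le r$. For cyclic $G$, the $\cE^V$ with $\dim V=r$ are the real irreducible components listed in \cite[Section~4]{KSS}.

By an \emph{equivariant ReLU network}, we mean a network with equivariant affine layers whose hidden spaces are permutation representations, with ReLU applied coordinatewise on each hidden space. No activation is applied on the latent space $W$ in \eqref{eq:auto}.

\begin{definition}
A representation $W$ \emph{covers} a set of matrices if there is one choice of hidden spaces for $f_1$ and $f_2$ such that each matrix in the set equals $f_2\circ f_1$ for suitable weights. The \emph{covering width} $c_r$ is the least dimension of a representation that covers $\cE^G_r$. We write $V\preceq W$ if there is an injective equivariant conical map $V\to W$.
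\end{definition}

The relation $\preceq$ is transitive. It is preserved by direct sums and by induction from subgroups. With linear $f_1$ and $f_2$, the space $W$ covers $\cE^V$ if and only if it contains a copy of $V$. Hence
\begin{equation}\label{eq:lin}
c_r^{\rm lin}=\sum_{U\text{ irreducible}}\dim U\cdot\min\bigl(m_U,\lfloor r/\dim U\rfloor\bigr),
\end{equation}
where $m_U$ is the multiplicity of $U$ in $\RR^n$.

\begin{lemma}\label{lem:inverse}
Every injective equivariant conical map $\iota\colon V\to W$ has an equivariant conical left inverse.
\end{lemma}
\begin{proof}
Choose a complete simplicial fan in $W$ such that the image of each cone of linearity of $\iota$ is a union of its cones. Define $\pi$ on ray generators as $\iota^{-1}$ if they lie in $\iota(V)$, and as $0$ otherwise. Extend it linearly on each cone. Then $\pi\circ\iota=\mathrm{id}$. Each $g^{-1}\pi g$ is also a left inverse of $\iota$, and their average over $G$ is equivariant.
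\end{proof}

\begin{proposition}\label{prop:dictionary}
The representation $W$ covers $\cE^V$ if and only if $V\preceq W$. It covers $\cE_r^G$ if and only if $V\preceq W$ for all $V\subset\RR^n$ with $\dim V\le r$.
\end{proposition}
\begin{proof}
If $f_2\circ f_1$ is the orthogonal projection onto $V$, then $f_1|_V$ is injective. Near the origin, $f_1|_V-f_1(0)$ agrees with a conical map. That map is injective and equivariant.

Conversely, let $\iota\colon V\to W$ and its left inverse $\pi$ be as in Lemma~\ref{lem:inverse}. Each $f\in\{\iota,\pi\}$ is computed by an ordinary ReLU network, as is every continuous PL map with finitely many pieces \cite{ABMM}. Run one copy of this network on $g^{-1}x$ for each $g\in G$, and output $|G|^{-1}\sum_g g f(g^{-1}x)=f(x)$. The group permutes the copies, so this network is equivariant. We have $AB=(A\pi)\circ(\iota B)$, and $A$ and $B$ can be absorbed into the outer layers. Finitely many isomorphism classes of $V$ occur. After padding with zero channels and identity layers, all of their networks have the same hidden spaces.
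\end{proof}

\subsection{Galois classes and the Borsuk--Ulam obstruction}

We use the Borsuk--Ulam theorem in the following form \cite{Dold}. If $X,Y$ are representations of a group of prime order without nonzero fixed vectors and $\dim X>\dim Y$, then every continuous equivariant map from the unit sphere of $X$ to $Y$ has a zero.

\begin{lemma}[cf.\ \cite{Was}]\label{lem:BU}
Let $f_1\colon V\to W$ and $f_2\colon W\to V$ be continuous and equivariant, with $\|f_2(f_1(x))-x\|<1$ for all unit vectors $x$. Then
\begin{equation}\label{eq:BU}
\dim V^G\le\dim W^G\quad\text{and}\quad\dim V^H-\dim V^K\le\dim W^H-\dim W^K
\end{equation}
whenever $H$ is a normal subgroup of prime index in $K\le G$. In particular, \eqref{eq:BU} holds if $V\preceq W$.
\end{lemma}
\begin{proof}
If the first inequality fails, the odd map $f_1(x)-f_1(-x)$ vanishes at a unit vector $x\in V^G$. The common output for $\pm x$ has distance at least $1$ from one of them.

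Suppose that the second inequality fails. Let $X$ be the orthogonal complement of $V^K$ in $V^H$, and define $Y\subset W^H$ likewise. Apply the Borsuk--Ulam theorem for $K/H$ to the $Y$-component of $f_1$. It yields a unit vector $x\in X$ with $f_1(x)\in W^K$. Then $f_2(f_1(x))\in V^K$ is orthogonal to $x$, so the error is at least $1$. The last assertion follows from Lemma~\ref{lem:inverse}.
\end{proof}

Two irreducible real representations belong to the same \emph{class} if their trace functions are Galois conjugate. Equivalently, they occur in the same irreducible rational representation. For a class $\kappa$, let $V_\kappa$ be the sum of the irreducible subrepresentations of $V$ that belong to $\kappa$. We write $v_\kappa,w_\kappa,n_\kappa$ for the dimensions of $V_\kappa,W_\kappa,(\RR^n)_\kappa$, and use the index $1$ for the trivial class. All members of $\kappa$ have the same dimension $e_\kappa$, and we set
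\[
r_\kappa:=e_\kappa\lfloor r/e_\kappa\rfloor .
\]
We call $\kappa$ \emph{primary} if $G$ acts on its members through a $p$-group for some prime $p$. This includes the trivial class.

\begin{example}
If $G$ is abelian, a class consists of all irreducible representations with a given kernel. It is either a single line, or the set of planes $\CC_\chi$ given by the faithful characters of a cyclic quotient of order at least $3$. If $G$ is cyclic of order $N$, the classes are indexed by the orders $l\mid N$ of these quotients. There are $1+\Omega(N)$ primary classes, where $\Omega(N)$ is the number of prime factors of $N$ with multiplicity. For $k$ cycles of length $N$, we have $n_l=k\varphi(l)$, with $\varphi$ Euler's function.
\end{example}

\begin{corollary}\label{cor:primary}
If \eqref{eq:BU} holds, then $v_\kappa\le w_\kappa$ for every primary class $\kappa$.
\end{corollary}
\begin{proof}
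The trivial class is covered by the first inequality. Otherwise, let $X$ be the irreducible rational representation of a $p$-group quotient of $G$ that belongs to $\kappa$. By the Ritter--Segal theorem in the form of \cite{Bouc}, this quotient has subgroups $\bar H\lhd\bar K$ of relative index $p$ whose preimages satisfy $\QQ[G/H]\cong\QQ[G/K]\oplus X$. (For abelian $G$, take for $H$ the kernel of $X$.) Frobenius reciprocity gives
\[
\dim V^H-\dim V^K=\dim\operatorname{Hom}_G(X\otimes\RR,V).
\]
For irreducible $V$, the right-hand side is positive exactly when $V\in\kappa$, and the left-hand side is Galois invariant. So for all $V$, both sides are a fixed positive multiple of $v_\kappa$.
\end{proof}

\section{Covering under abelian groups and \texorpdfstring{$p$}{p}-groups}\label{sec:many}

\subsection{Piecewise linear cusps}

We first make the warm-up examples piecewise linear. Let $\rho$ be a two-dimensional representation of a finite group $H$. Identify the plane with $\CC$ in such a way that one reflection in $\rho(H)$, if there is any, becomes complex conjugation. Every element then acts as $z\mapsto\lambda z$ or $z\mapsto\lambda\bar z$, with $\lambda^{|H|}=1$. Replacing each $\lambda$ by $\lambda^a$ defines a representation $\rho^{(a)}$.

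\begin{lemma}\label{lem:cusp}
If $a$ and $b$ are coprime positive integers, then $\rho\preceq\rho^{(a)}\oplus\rho^{(b)}$.
\end{lemma}
\begin{proof}
Choose a multiple $q>2ab$ of $|H|$ and put $\omega=e^{2\pi i/q}$. The rays through the powers of $\omega$ cut $\CC$ into $q$ sectors. Let $P_a$ be real-linear on each sector, with $P_a(\omega^j)=\omega^{aj}$. This is an equivariant conical map $\rho\to\rho^{(a)}$. Since $2\pi a/q<\pi$, it maps each sector bijectively onto a sector that is $a$ times as wide. Therefore $P_a$ is a homeomorphism $h_a$ of $\CC$ that preserves each sector, followed by the map $te^{i\theta}\mapsto te^{ia\theta}$. The same holds for $b$.

Suppose that $z\ne z'$ have the same image under $(P_a,P_b)$. Then both are nonzero. In $\RR/2\pi\mathbb Z$, the angle from $h_a(z)$ to $h_a(z')$ is a nonzero multiple of $2\pi/a$, and the angle from $h_b(z)$ to $h_b(z')$ is a nonzero multiple of $2\pi/b$. As $\gcd(a,b)=1$, these angles differ by at least $2\pi/(ab)$. But $h_a(z)$ and $h_b(z)$ lie in a common sector, and so do $h_a(z')$ and $h_b(z')$. The angles thus differ by at most $4\pi/q<2\pi/(ab)$, a contradiction.
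\end{proof}

\begin{corollary}\label{cor:cusp}
If two characters $\psi,\eta$ together generate the same group as the character $\chi$, then $\CC_\chi\preceq\CC_\psi\oplus\CC_\eta$.
\end{corollary}
\begin{proof}
Let $l$ be the order of $\chi$. Write $\psi=\chi^a$ and $\eta=\chi^b$ with $a,b>0$, so that $\gcd(a,b,l)=1$. Let $t$ be the product of the primes that divide $b$ but not $a$. Then $a+tl$ is coprime to $b$, and Lemma~\ref{lem:cusp} applies.
\end{proof}

\subsection{Characterizing the covering width}

Choose an arbitrary representative $U_\kappa$ in each primary class.

\begin{lemma}\label{lem:sharp}
Let $G$ be abelian or a $p$-group. For every irreducible $U$, there is a direct sum $U^\sharp$ of representatives such that $U\preceq U^\sharp$ and $\dim(U^\sharp)_\kappa\le\dim U$ for all $\kappa$.
\end{lemma}
\begin{proof}
A line is primary and alone in its class, so we can take $U^\sharp=U$ if $\dim U=1$.

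Let $G$ be abelian and $U=\CC_\chi$. Write $\chi=\chi_1\cdots\chi_t$, where the orders of the $\chi_i$ are powers of distinct primes and exceed $1$. Choose a generator $\psi_i$ of $\langle\chi_i\rangle$ such that $\CC_{\psi_i}$ is a representative, or two copies of one if $\chi_i$ has order $2$. Corollary~\ref{cor:cusp} gives $\CC_{\chi_i\cdots\chi_t}\preceq\CC_{\psi_i}\oplus\CC_{\chi_{i+1}\cdots\chi_t}$ for each $i$. Composing these embeddings, we obtain
\[
U\preceq\CC_{\psi_1}\oplus\cdots\oplus\CC_{\psi_t}\oplus\RR^2 .
\]
The $t+1$ planes on the right belong to different classes, as required.

Now let $G$ be a $p$-group. We argue by induction on $\dim U$, and show in addition that $U^\sharp$ involves only classes with $e_\kappa\le\dim U$. By Borel and Serre \cite{BS}, a finite supersolvable subgroup of an orthogonal group normalizes a maximal torus. If $\dim U\ge2$, irreducibility forces $U$ to be the sum of the planes of that torus, permuted transitively by $G$. Hence $U=\Ind_H^G\rho$ with $\dim\rho=2$. The representative of its class is $\Ind_H^G\rho^{(a)}$ for some $a>0$ coprime to $|G|$. Lemma~\ref{lem:cusp} yields
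\[
U\preceq\Ind_H^G\rho^{(a)}\oplus\Ind_H^G\rho^{(|G|)}.
\]
The plane $\rho^{(|G|)}$ is a sum of two lines. The irreducible summands $U_i$ of the second term therefore have dimension at most $\frac12\dim U$, and their dimensions add up to $\dim U$. Put $U^\sharp=\Ind_H^G\rho^{(a)}\oplus\bigoplus_iU_i^\sharp$. The class of $U$ occurs only in the first term. Every other class occurs with dimension at most $\sum_i\dim U_i=\dim U$.
\end{proof}

\begin{theorem}\label{thm:width}
Let $G$ be abelian or a $p$-group. Then $\bigoplus_{\kappa\text{ primary}}U_\kappa^{\lfloor r/e_\kappa\rfloor}$ covers $\cE_r^G$, and
\[
\sum_{\kappa\text{ primary}}\min(n_\kappa,r_\kappa)\ \le\ c_r\ \le\sum_{\kappa\text{ primary}}r_\kappa .
\]
The two bounds agree if $n_\kappa\ge r_\kappa$ for all primary $\kappa$, for instance if $G$ has at least $r$ free orbits on the coordinates.
\end{theorem}
\begin{proof}
Let $\dim V\le r$. Applying Lemma~\ref{lem:sharp} to each irreducible summand embeds $V$ into a sum of representatives in which each class $\kappa$ has dimension at most $r$. That dimension is a multiple of $e_\kappa$, so it is at most $r_\kappa$. Proposition~\ref{prop:dictionary} now gives the first assertion and the upper bound. For the lower bound, apply Corollary~\ref{cor:primary}, for each primary $\kappa$, to a subrepresentation of $(\RR^n)_\kappa$ of dimension $\min(n_\kappa,r_\kappa)$.
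\end{proof}

By Lemma~\ref{lem:BU}, the lower bound is robust. If $\dim W$ is smaller, there is an orthogonal projection in $\cE_r^G$ from which every continuous equivariant autoencoder through $W$ has uniform distance at least $1$ on the unit sphere.

\begin{example}
Let $r$ be even, and let $G$ be generated by a product of $k\ge r$ disjoint $N$-cycles. Theorem~\ref{thm:width} and \eqref{eq:lin} give
\[
c_r=(1+\Omega(N))\,r\qquad\text{and}\qquad c_r^{\rm lin}=(\lfloor N/2\rfloor+1)\,r .
\]
For $N=1024$, these widths are $11r$ and $513r$. For prime $N$, we get $c_r=2r$.
\end{example}

\begin{example}
Let $G$ consist of the rotations of a square image by multiples of $90^\circ$, with or without the reflections. This is a $2$-group in which every class has a single member. By Corollary~\ref{cor:primary}, $V\preceq W$ holds only if $W$ contains a copy of $V$. Here, $c_r=c_r^{\rm lin}$.
\end{example}

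\section{Covering with two spare neurons}\label{sec:spare}

The cusp of Example~\ref{ex:seven} spends two invariant neurons on each plane whose frequency it changes. This costs nothing if $W$ needs $r$ invariant neurons anyway, but it is wasteful for few channels. We now show that a single pair of neurons can serve a whole class.

\subsection{Exchanging frequencies}

\begin{fact}[{Cappell--Shaneson \cite{CS76}; see also \cite[Theorem~1]{Sha}}]\label{fact:CS}
Let $X$ be a closed orientable PL manifold of odd dimension $m\ge3$, and let $R$ be a compact orientable PL manifold of dimension $m+2$. Every homotopy equivalence $X\to R$ is homotopic to a PL embedding, which need not be locally flat.
\end{fact}

For a representation $V$, we denote by $S(V)$ the boundary of an invariant convex polytope that has the origin in its interior.

\begin{proposition}\label{prop:exchange}
Let $\chi_1,\dots,\chi_k,\psi_1,\dots,\psi_k$ be faithful characters of a cyclic group $C$, and let $\eta$ be any character of $C$, possibly trivial. Then
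\[
V:=\CC_{\chi_1}\oplus\cdots\oplus\CC_{\chi_k}\ \preceq\ W:=\CC_{\psi_1}\oplus\cdots\oplus\CC_{\psi_k}\oplus\CC_\eta .
\]
\end{proposition}
\begin{proof}
For $k=1$, this is Corollary~\ref{cor:cusp}. Let $k\ge2$. Fix a faithful character $\chi$, and write $\chi_i=\chi^{a_i}$ and $\psi_i=\chi^{b_i}$. Choose $b$ with $b\,b_2\cdots b_k\equiv a_1\cdots a_k\pmod{|C|}$, and put
\[
V'=\CC_{\chi^b}\oplus\CC_{\psi_2}\oplus\cdots\oplus\CC_{\psi_k}.
\]
The group $C$ acts freely on $S(V)$ and $S(V')$. Since the products of the exponents agree modulo $|C|$, the homotopy classification of lens spaces \cite[\S29]{Cohen} provides an equivariant map $S(V)\to S(V')$ of degree one, which induces a homotopy equivalence of the quotients.

Applying Corollary~\ref{cor:cusp} to the first summand of $V'$ gives an injective equivariant conical map $\iota\colon V'\to W$. The compact polyhedron $\Sigma=\iota(V')\cap S(W)$ is equivariantly homeomorphic to $S(V')$. It thus lies in the open set $S^\circ\subset S(W)$ of points with trivial stabilizer. As $C$ preserves orientation, $S^\circ/C$ is an orientable PL manifold of dimension $2k+1$. Let $R$ be a regular neighborhood of $\Sigma/C$ in it, and let $\tilde R\subset S^\circ$ be the preimage of $R$. Then $R$ is a compact orientable PL manifold that deformation retracts onto $\Sigma/C$. The equivariant composition
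\begin{equation}\label{eq:composite}
S(V)\longrightarrow S(V')\cong\Sigma\subset\tilde R
\end{equation}
therefore induces a homotopy equivalence $S(V)/C\to R$.

The lens space $S(V)/C$ is orientable of odd dimension $2k-1\ge3$. By Fact~\ref{fact:CS}, this homotopy equivalence is homotopic to a PL embedding. Lift the homotopy, starting from \eqref{eq:composite}. By uniqueness of lifts, it stays equivariant, and it ends at an equivariant PL map $j\colon S(V)\to\tilde R$. If $j(x)=j(x')$, then $x'=gx$ for some $g\in C$, because the map of quotients is injective. This $g$ fixes $j(x)$, so $g=1$. Hence $j$ is injective, and $tx\mapsto tj(x)$, for $t\ge0$ and $x\in S(V)$, is the required conical map.
\end{proof}

Given $V$ and $W$, we call a class $\kappa$ \emph{critical} if $v_\kappa=w_\kappa$ but $V_\kappa\not\cong W_\kappa$.

\begin{theorem}\label{thm:two}
Let $G$ be abelian, and suppose that $v_\kappa\le w_\kappa$ for all classes $\kappa$. Then $V\preceq W\oplus\RR^{2s}$, where $s$ is the number of critical classes.
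\end{theorem}
\begin{proof}
We treat each class separately and take the direct sum. If $W_\kappa$ contains a copy of $V_\kappa$, we use a linear embedding. Otherwise, $\kappa$ consists of the planes given by the faithful characters of a cyclic quotient, and we apply Proposition~\ref{prop:exchange}. If $v_\kappa<w_\kappa$, we take for $\CC_\eta$ a further plane of $W_\kappa$. If $\kappa$ is critical, we take $\eta$ trivial.
\end{proof}

\subsection{Characterization for groups of prime order}

To prove that one spare neuron is not enough, we need three classical results.

\begin{fact}\label{fact:top}
\begin{enumerate}
\item[(a)] A subpolyhedron of a PL $m$-sphere that is a PL $(m-1)$-sphere divides it into two topological balls (Newman; see \cite{Brown}).
\item[(b)] If $Z$ is a compact topological $h$-cobordism of dimension at least $6$ between $Z_0$ and $Z_1$, then $Z\setminus Z_1$ is homeomorphic to $Z_0\times[0,1)$ relative to $Z_0$ \cite{Con}.
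\item[(c)] Equivariantly homeomorphic representations of a group of odd order are isomorphic \cite{HP,MR}.
\end{enumerate}
\end{fact}

\begin{theorem}\label{thm:prime}
Let $G$ have prime order $p$. Write $V=\RR^a\oplus V'$ and $W=\RR^b\oplus W'$, where $V'$ and $W'$ have no nonzero fixed vectors. Then $V\preceq W$ if and only if $W$ contains a copy of $V$, or
\begin{equation}\label{eq:prime}
a\le b,\qquad\dim V'\le\dim W',\qquad\text{and}\qquad\dim V+2\le\dim W .
\end{equation}
\end{theorem}
\begin{proof}
The first two inequalities are necessary by Lemma~\ref{lem:BU}. For $p=2$, they already say that $W$ contains a copy of $V$. Let $p$ be odd. If \eqref{eq:prime} holds, then $\dim V'<\dim W'$ or $b\ge a+2$, and Theorem~\ref{thm:two} applies to $V$ and $\RR^a\oplus W'$.

It remains to consider an injective equivariant conical map $f\colon V\to W$ with $\dim W\le\dim V+1$. Since $V'$ and $W'$ have even dimension, we have $m:=\dim V'=\dim W'$ and $b-a\in\{0,1\}$. We must show that $V'\cong W'$. After adding the same three nontrivial planes to both sides, we may assume that $m\ge6$.

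\emph{Step 1: Removing the fixed vectors of $V$.} Let $0\ne u\in V^G$, and put
\[
f_u(x)=\lim_{t\to0^+}\frac{f(u+tx)-f(u)}{t}.
\]
This map is conical and equivariant. It is injective because it agrees with $f(u+x)-f(u)$ for small $x$. Positive homogeneity of $f$ gives $f_u(x+su)=f_u(x)+sf(u)$ for all $s\in\RR$. Thus $f_u$ descends to an injective equivariant conical map $V/\RR u\to W/\RR f(u)$. Repeating this, we reduce to $a=0$ and $b\le1$. Enlarging $W$ if necessary, we assume that $b=1$.

\emph{Step 2: Constructing an $h$-cobordism.} The $m$-sphere $S(W)$ has exactly two fixed points. The complement of either one is equivariantly homeomorphic to $W'$. The polyhedron $f^{-1}(S(W))$ meets each ray of $V'$ once, so it is a PL $(m-1)$-sphere. Hence so is its image $\Sigma\subset S(W)$, which is equivariantly homeomorphic to $S(V')$.

By Fact~\ref{fact:top}(a), $\Sigma$ bounds two balls. Both are invariant, since $p$ is odd. Each contains a fixed point by Brouwer's theorem, and hence exactly one. Let $D$ be one of the balls, and let $B$ be a small round ball of $W'$ around the fixed point, in the interior of $D$. Put $A=D\setminus\operatorname{int}B$. The complement of the fixed point in $D$ deformation retracts onto $\Sigma$, and also onto $A$. So $\Sigma\subset A$ is a homotopy equivalence. By excision, $H_*(A,\partial B)=H_*(D,B)=0$. Since $A$ and $\partial B$ are simply connected, $\partial B\subset A$ is a homotopy equivalence as well. The action on $A$ is free, so $A/G$ is an $h$-cobordism between $\Sigma/G$ and $\partial B/G$.

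\emph{Step 3: Comparing its ends.} Apply Fact~\ref{fact:top}(b) to both ends and lift to $A$. We obtain equivariant homeomorphisms
\[
A\setminus\partial B\cong\Sigma\times[0,1)\qquad\text{and}\qquad A\setminus\Sigma\cong\partial B\times[0,1).
\]
The space obtained from $A\setminus\Sigma$ by collapsing $\partial B$ to a point is therefore the open cone over $\Sigma$, and also the open cone over $\partial B$. These cones are equivariantly homeomorphic to $V'$ and $W'$, respectively. Fact~\ref{fact:top}(c) gives $V'\cong W'$.
\end{proof}

\subsection{The covering width for few channels}

\begin{corollary}\label{cor:circulant}
Let $G$ be generated by a single cycle of prime length $p=n$, so that $\cE^G_r$ consists of the circulant matrices of rank at most $r$. For $2\le r\le p-2$, we have
\[
c_r=r+2\qquad\text{and}\qquad c_r^{\rm lin}=p .
\]
\end{corollary}
\begin{proof}
Let $W$ be the sum of any $\lfloor r/2\rfloor$ nontrivial planes and of two or three trivial lines, so that $\dim W=r+2$. Every $V\subset\RR^p$ with $\dim V\le r$ satisfies \eqref{eq:prime}. Conversely, suppose that $W$ covers $\cE_r^G$ and $\dim W\le r+1$. By Theorem~\ref{thm:prime}, $W$ contains a copy of every $r$-dimensional subrepresentation of $\RR^p$, and hence of each of the $(p-1)/2$ planes. It contains a trivial line by Lemma~\ref{lem:BU}. So $\dim W\ge p>r+1$, a contradiction. The linear width is given by \eqref{eq:lin}.
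\end{proof}

In Corollary~\ref{cor:circulant}, the covering width exceeds the lower bound of Theorem~\ref{thm:width}. With three orbits, that bound is attained.

\begin{corollary}\label{cor:three}
Let $G$ be an abelian $p$-group with at least three orbits on the coordinates. Then $c_r=\sum_\kappa\min(n_\kappa,r_\kappa)$ for every $r$.
\end{corollary}
\begin{proof}
All classes are primary, so the sum is a lower bound. Choose $W\subset\RR^n$ with $w_\kappa=\min(n_\kappa,r_\kappa)$. Let $V\subset\RR^n$ have dimension at most $r$, so that $v_\kappa\le w_\kappa$ for all $\kappa$. If no class is critical, Theorem~\ref{thm:two} gives $V\preceq W$.

If $\kappa$ is critical, then $e_\kappa=2$ and $0<v_\kappa<n_\kappa$. Hence $v_\kappa=r_\kappa\ge r-1$, and no other class is critical. Moreover, $v_1\le r-r_\kappa$. Since $n_1$ is the number of orbits, we get $w_1\ge\min(3,r)\ge v_1+2$. We conclude by applying Theorem~\ref{thm:two} to $W$ with two trivial lines removed.
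\end{proof}

This applies, for instance, to color images with $32\times32$ pixels under cyclic shifts in one or both directions.

\section{MNIST and network design}\label{sec:design}

\subsection{Covering the components for MNIST}

In \cite[Section~5]{KSS}, the cyclic group of order $28$ shifts the rows of $28\times28$ images, and $r=99$. The table lists the dimensions $n_l$ of the six classes in $\RR^{784}$, together with the latent dimensions $w_l$ that we use.
\[
\begin{array}{c|cccccc|c}
l&1&2&4&7&14&28&\text{total}\\\hline
n_l&28&28&56&168&168&336&784\\
w_l&28&29&56&98&70&42&323
\end{array}
\]

\begin{proposition}
In this setting, $c_{99}=323$ and $c_{99}^{\rm lin}=784$. Every representation $W$ with the dimensions $w_l$ in the table covers $\cE^G_{99}$.
\end{proposition}
\begin{proof}
The linear width follows from \eqref{eq:lin}. The subgroup of index $m$ fixes a subspace of $V$ of dimension $\sum_{l\mid m}v_l$. Apply Lemma~\ref{lem:BU} along the chain of subgroups of indices $1,7,14,28$. Each of the four numbers
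\[
v_1,\qquad v_7,\qquad v_2+v_{14},\qquad v_4+v_{28}
\]
is then at most the corresponding number for a covering representation. Their maxima over all $V\subset\RR^{784}$ with $\dim V\le99$ are $28$, $98$, $99$, and $98$. Hence $c_{99}\ge323$.

Now fix such a $V$. By Corollary~\ref{cor:cusp}, a plane of order $14$ can be split into planes of orders $2$ and $7$, and a plane of order $28$ into planes of orders $4$ and $7$.

Suppose first that $v_1\le22$. Split just enough planes to leave at most $70$ dimensions of order $14$ and at most $42$ of order $28$. This gives $V\preceq V'$ with $v'_1=v_1$ and
\[
v'_2\le\max(28,\,99-70)=29,\qquad v'_4\le\max(56,\,98-42)=56,\qquad v'_7\le v_7+v_{14}+v_{28}\le98 .
\]
Only the classes $7$, $14$, and $28$ can be critical, and $W$ has six trivial lines to spare. Theorem~\ref{thm:two} yields $V'\preceq W$.

If $v_1\ge23$, the nontrivial part of $V$ has dimension at most $76$. We now leave at most $68$ dimensions of order $14$ and at most $40$ of order $28$. Then $v_2'\le28$, $v'_4\le56$, and $v'_7\le76$. No class is critical, and again $V'\preceq W$.
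\end{proof}

\begin{example}
The component selected empirically in \cite{KSS} has a latent space $V$ with
\[
(v_1,v_2,v_4,v_7,v_{14},v_{28})=(13,0,2,14,24,46).
\]
The classes $7$, $14$, and $28$ have $3$, $3$, and $6$ members. By Theorem~\ref{thm:two}, the bottleneck $V\oplus\RR^6$ of width $105$ covers every component with the same six dimensions. There are $\binom92\binom{14}2\binom{28}5=321{,}965{,}280$ of them.
\end{example}

\subsection{The cost in conditioning}

A linear autoencoder can compute an orthogonal projection with an encoder and a decoder of norm one. A much narrower covering architecture cannot be as well conditioned.

\begin{proposition}\label{prop:lip}
Let $G$ have odd prime order $p$, and let $r>0$ be even. Suppose that for every nontrivial character $\chi$, the identity of $\CC_\chi^{r/2}$ factors equivariantly through $W$ as $f_2\circ f_1$, with $\Lip(f_1)\Lip(f_2)\le L$. Then
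\[
\dim W\ge\frac{r(p-1)}{\pi L}.
\]
\end{proposition}
\begin{proof}
Decompose the nontrivial part of $W$ into planes. Given $\chi$, each of them is isomorphic to $\CC_{\chi^a}$ for a unique $1\le a<p/2$. Let $W(\chi)$ be the sum of those with $a\le\pi L/2$. We claim that $\dim W(\chi)\ge r$.

Otherwise, the Borsuk--Ulam theorem gives a unit vector $x$ such that $f_1(x)$ has no component in $W(\chi)$. Let $y$ be the component of $f_1(x)$ orthogonal to $W^G$, and choose $g$ with $\chi(g)=e^{2\pi i/p}$. Since $2\sin(\pi a/p)\ge4a/p$, we have
\[
\frac{2\pi L}{p}\|y\|\le\|gy-y\|=\|f_1(gx)-f_1(x)\|<\frac{2\pi}{p}\Lip(f_1).
\]
The vector $f_2(f_1(x)-y)$ is fixed by $G$, so it is zero. Hence $1=\|x\|\le\Lip(f_2)\|y\|<1$, which proves the claim.

Up to inversion, there are $(p-1)/2$ choices of $\chi$, and each plane of $W$ lies in $W(\chi)$ for at most $\pi L/2$ of them. Summing the claim over $\chi$ gives the assertion.
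\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

We studied how many latent neurons an equivariant ReLU autoencoder needs in order to compute all equivariant linear maps of bounded rank. For a linear network, the multiplicity of each irreducible representation in the bottleneck matters. For a ReLU network and an abelian group, only the total dimension of each Galois class matters, up to two neurons per class. We found the exact covering width for abelian groups and $p$-groups with many channels, for abelian $p$-groups with at least three orbits, for a cycle of prime length, and for shifts on MNIST.

Several questions remain. For a general abelian group with few channels, we have only bounds, and we have no formula for non-abelian groups other than $p$-groups. Our results concern the bottleneck alone. The encoders of Section~\ref{sec:many} are explicit, but those of Section~\ref{sec:spare} come from surgery theory, and we have no estimate for the sizes of their hidden layers. An explicit construction would be valuable already for circulant matrices of rank four. It would also be good to know whether Proposition~\ref{prop:lip} is sharp, and whether gradient descent in a covering architecture can move between components to find the one that suits the data.

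\end{document}
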